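# On a short proof of the tight error bound for approximately sparse solutions of underdetermined linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider a system $\mathbf{As}=\mathbf x$ with more unknowns than equations, a sparse solution $\mathbf s_0$, and a second solution $\hat{\mathbf s}$ whose entries are small apart from a few. How far apart can the two solutions be? Babaie-Zadeh, Jutten and Mohimani gave a tight bound on $\|\hat{\mathbf s}-\mathbf s_0\|_2$ that involves only $\mathbf A$ and $\hat{\mathbf s}$. We prove their theorem with one choice of an index set and two lines of inequalities, without lemmas or cases. The constant obtained is never larger than theirs, is sometimes smaller, and needs no normalization of the columns. The same two lines give a tight closed-form bound under noise, and they reduce the case of Gaussian dictionaries to a single union bound.

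**Index Terms**—Approximate sparsity, compressed sensing, error bounds, overcomplete dictionaries.

## I. Introduction and problem statement

In compressed sensing, source separation and atomic decomposition, one looks for a solution of
$$\mathbf{As}=\mathbf x \tag{1}$$
with few nonzero entries. Here the dictionary $\mathbf A=[\mathbf a_1,\dots,\mathbf a_m]$ has $n<m$ rows. Write $\|\mathbf s\|_0$ for the number of nonzero entries of $\mathbf s$, and $\operatorname{spark}(\mathbf A)$ for the size of the smallest linearly dependent set of columns. The search is meaningful because of the following fact.

**Theorem 1** (Uniqueness [1], [2]). *A solution $\mathbf s_0$ of (1) with $\|\mathbf s_0\|_0<\frac12\operatorname{spark}(\mathbf A)$ is strictly sparser than every other solution.*

Many algorithms return a solution $\hat{\mathbf s}$ with a few large entries and many small nonzero ones, to which Theorem 1 does not apply. This raises the question: *do the small entries of $\hat{\mathbf s}$ control its distance from the unknown $\mathbf s_0$, however $\hat{\mathbf s}$ was produced?*

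A first positive answer appeared in the analysis of the SL0 algorithm [3]. Babaie-Zadeh, Jutten and Mohimani [4] then proved a loose bound [4, Th. 2] and their main result, a tight bound [4, Th. 3]. They also treated noise and random dictionaries. The related problem in which $\hat{\mathbf s}$ is exactly sparse but the data are noisy is studied in [5], [6].

The closest later work is that of Malek-Mohammadi, Rojas, Jansson and Babaie-Zadeh [7], who sharpened the *loose* bound and shortened its proof. Their result does not contain the tight bound (see Remark 3 in Section III). We know of no proof of the tight bound in the literature other than the original one.

This paper gives a direct proof of the tight bound. Two of its ingredients are borrowed. Comparing two blocks of the error through extreme singular values is taken from [4]. Using blocks of a prescribed size is the device applied to the loose bound in [7], and it is familiar from null space arguments such as those of [8]. Our contribution is to observe that one such partition, read off from $\mathbf s_0$ and $\hat{\mathbf s}$, proves a stronger form of the tight theorem and makes the rest of the original argument unnecessary.

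Section II recalls the known bounds and what their proofs require. Section III contains the new proof. Sections IV and V carry it over to noisy data and to random dictionaries.

## II. The known bounds

### A. Definitions and notations

Put $q=\operatorname{spark}(\mathbf A)-1$. Thus $q\le n<m$, and every set of at most $q$ columns is linearly independent. For $T\subset\{1,\dots,m\}$ with complement $T^c$, let $\mathbf A_T$ and $\mathbf s_T$ consist of the columns and entries indexed by $T$. The extreme singular values of a matrix are written $\sigma_{\min}$ and $\sigma_{\max}$.

**Definition 1.** We write $h(1,\mathbf s)\ge\dots\ge h(m,\mathbf s)$ for the sorted magnitudes of the entries of $\mathbf s$, and set
$$\alpha_{\hat{\mathbf s},\ell}\triangleq h(\lfloor \ell/2\rfloor+1,\hat{\mathbf s}).$$

**Definition 2** ([4]). For $1\le j\le q$,
$$\sigma^{(j)}_{\min}\triangleq\min_{|T|=j}\sigma_{\min}(\mathbf A_T),\qquad 
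\eta_j\triangleq\max_{|T|=j}\frac{\sigma_{\max}(\mathbf A_{T^c})}{\sigma_{\min}(\mathbf A_T)},\qquad 
\gamma_j\triangleq\sqrt{(m-j)(1+\eta_j^2)}.$$
Further, $\bar\gamma_j\triangleq\max\{\gamma_1,\dots,\gamma_j\}$ and $\bar\gamma'_j\triangleq\max\{\sqrt m,\bar\gamma_j\}$.

### B. The bounds and their proofs

The theorem to be proved is the following.

**Theorem 2** ([4, Th. 3]). *Let $1\le\ell\le q$ be an integer, and let $\mathbf s_0$ and $\hat{\mathbf s}$ solve (1), with $\|\mathbf s_0\|_0\le\ell/2$. Then*
$$\|\hat{\mathbf s}-\mathbf s_0\|_2\le\bar\gamma'_\ell\,\alpha_{\hat{\mathbf s},\ell}. \tag{2}$$
*When every column of $\mathbf A$ has norm one, we also have*
$$\|\hat{\mathbf s}-\mathbf s_0\|_2\le\bar\gamma_\ell\,\alpha_{\hat{\mathbf s},\ell}. \tag{3}$$

The proof in [4] splits the error according to whether its entries exceed $\alpha_{\hat{\mathbf s},\ell}$ in magnitude. The number $j$ of entries that do so may be anything from $0$ to $\ell$. This has three costs:

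- The case $j=0$ needs its own estimate [4, Prop. 2(a)], which produces the term $\sqrt m$.
- Removing that term for normalized columns takes the inequality $\gamma_1\ge\sqrt m$ [4, Lemma 2]. It is derived from a trace and rank argument [4, Lemma 5].
- The bound must be maximized over $j$. For random dictionaries, this calls for a monotonicity result proved by a lengthy derivative computation [4, Lemmas 4 and 6].

The bound of [7, Th. 1], for $\ell=2\|\mathbf s_0\|_0$ and $\mu\triangleq\max_i\|\mathbf a_i\|_2$, is
$$\|\hat{\mathbf s}-\mathbf s_0\|_2^2\le(m-\ell)\left(1+\frac{(m-\ell)\mu^2}{(\sigma^{(\ell)}_{\min})^2}\right)\alpha_{\hat{\mathbf s},\ell}^2. \tag{4}$$
Its proof also thresholds the error, and then selects $m-\ell$ of the small entries. A null space lemma estimates their contribution column by column, using the triangle inequality and the comparison of the $\ell^1$ and $\ell^2$ norms. The proof below keeps the fixed block size of [7], but needs neither the thresholding of the error nor the column-by-column estimate.

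## III. A tight bound from a single partition

### A. The upper bound

**Theorem 3.** *Let $\mathbf A$ be any $n\times m$ matrix with $m>n$, and let $1\le\ell\le q$ be an integer. If $\mathbf s_0$ and $\hat{\mathbf s}$ solve (1) and $\|\mathbf s_0\|_0\le\ell/2$, then*
$$\|\hat{\mathbf s}-\mathbf s_0\|_2\le\gamma_\ell\,\alpha_{\hat{\mathbf s},\ell}. \tag{5}$$

We first record how the earlier results follow.

**Remark 1.** By definition, $\gamma_\ell\le\bar\gamma_\ell\le\bar\gamma'_\ell$. Hence (5) implies both parts of Theorem 2, and (3) holds without normalization. Section III-C contains an example with $\gamma_\ell<\bar\gamma_\ell$.

**Remark 2.** The spectral norm is at most the Frobenius norm, so $\eta_\ell\le\mu\sqrt{m-\ell}/\sigma_{\min}^{(\ell)}$. Thus (5) implies (4). For unit norm columns we get
$$\gamma_\ell\le\sqrt{m-\ell}+\frac{m-\ell}{\sigma^{(\ell)}_{\min}}\le m\left(1+\frac1{\sigma^{(\ell)}_{\min}}\right), \tag{6}$$
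and the last expression is the constant of the loose bound [4, Th. 2].

**Remark 3.** The bound (4) can be much weaker than Theorem 2. Take $\ell=2$ and $\mathbf A=[\mathbf I,\mathbf H]$, where $\mathbf H$ is an orthogonal matrix with entries $\pm1/\sqrt n$ and $n\ge4$. Then $\sigma_{\max}(\mathbf A)=\sqrt2$ and $(\sigma_{\min}^{(2)})^2=1-1/\sqrt n\ge1/2$, so $\bar\gamma_2\le\sqrt{5m}$. The corresponding constant from (4) exceeds $m-2$.

### B. Proof

*Proof of Theorem 3:* Choose a set $T$ of exactly $\ell$ indices containing the support of $\mathbf s_0$ and the positions of the $\lfloor\ell/2\rfloor$ largest magnitudes in $\hat{\mathbf s}$, with ties broken arbitrarily. This is possible because these are at most $\ell$ indices in all.

The error $\hat{\mathbf s}-\mathbf s_0$ consists of the two blocks $\mathbf u\triangleq(\hat{\mathbf s}-\mathbf s_0)_T$ and $\mathbf v\triangleq\hat{\mathbf s}_{T^c}$. Both vectors solve (1), so $\mathbf A_T\mathbf u=-\mathbf A_{T^c}\mathbf v$. As the columns of $\mathbf A_T$ are independent,
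$$\sigma_{\min}(\mathbf A_T)\|\mathbf u\|_2\le\|\mathbf A_T\mathbf u\|_2=\|\mathbf A_{T^c}\mathbf v\|_2\le\sigma_{\max}(\mathbf A_{T^c})\|\mathbf v\|_2 . \tag{7}$$
Each of the $m-\ell$ entries of $\mathbf v$ has magnitude at most $\alpha_{\hat{\mathbf s},\ell}$. Therefore
$$\|\hat{\mathbf s}-\mathbf s_0\|_2^2=\|\mathbf u\|_2^2+\|\mathbf v\|_2^2\le(1+\eta_\ell^2)\|\mathbf v\|_2^2\le(1+\eta_\ell^2)(m-\ell)\,\alpha_{\hat{\mathbf s},\ell}^2, \tag{8}$$
which is (5). ∎

### C. Example of equality in Theorem 3

For completeness, we check tightness on the family of [4, Prop. 3], written in symmetric coordinates. For $0<t\le\frac12$, $c=\sqrt{1-t^2}$ and $\beta\ge\alpha>0$, let
$$\mathbf A=\begin{bmatrix}c&-c&0\\ t&t&-1\end{bmatrix},\qquad 
\mathbf s_0=\begin{bmatrix}-\beta\\0\\0\end{bmatrix},\qquad 
\hat{\mathbf s}=\begin{bmatrix}0\\ \beta\\ \alpha\end{bmatrix}. \tag{9}$$

**Proposition 1.** *With $\ell=2$ and $\beta=\alpha/(2t)$, the data (9) give equality in (5). If $t\le\frac14$, they also give equality in (2) and (3).*

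*Proof:* A pair of unit columns with inner product $\rho$ has squared singular values $1\pm|\rho|$. The three pairs in (9) have $|\rho|=1-2t^2,\ t,\ t$, and the first value is the largest. Hence $q=2$ and
$$\sigma_{\min}^{(2)}=\sqrt2\,t,\qquad \eta_2=\frac1{\sqrt2\,t},\qquad\gamma_2^2=1+\frac1{2t^2},\qquad\gamma_1^2=6-4t^2 .$$
Moreover, $\alpha_{\hat{\mathbf s},2}=\alpha$ and
$$\mathbf A(\hat{\mathbf s}-\mathbf s_0)=(0,\ 2t\beta-\alpha)^T,\qquad\|\hat{\mathbf s}-\mathbf s_0\|_2^2=\alpha^2+2\beta^2. \tag{10}$$
For $\beta=\alpha/(2t)$, these equal $\mathbf 0$ and $\gamma_2^2\alpha^2$. If $t\le\frac14$, then $\gamma_2^2\ge9$ exceeds both $\gamma_1^2$ and $m$, so $\gamma_2=\bar\gamma_2=\bar\gamma_2'$. ∎

At $t=\frac12$ the constant $\gamma_2=\sqrt3$ is attained, while Theorem 2 gives only $\bar\gamma_2=\sqrt5$.

## IV. The noisy case

In [4, Sec. V], the noisy version of the tight bound is left as a maximum over partitions, to be recomputed for each estimate and noise level. Bounding its two coefficients separately gives a closed form that is still attained.

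### A. The upper bound

**Theorem 4.** *Let $\mathbf A$ and $\ell$ be as in Theorem 3, and let $\|\mathbf s_0\|_0\le\ell/2$. Assume $\|\mathbf x-\mathbf{As}_0\|_2\le\epsilon$ and $\|\mathbf x-\mathbf A\hat{\mathbf s}\|_2\le\delta$. With $\Delta\triangleq\epsilon+\delta$ and $\tau\triangleq\sqrt{m-\ell}\,\alpha_{\hat{\mathbf s},\ell}$,*
$$\|\hat{\mathbf s}-\mathbf s_0\|_2\le\sqrt{\tau^2+\Big(\eta_\ell\tau+\frac{\Delta}{\sigma^{(\ell)}_{\min}}\Big)^2}\le\gamma_\ell\,\alpha_{\hat{\mathbf s},\ell}+\frac{\Delta}{\sigma^{(\ell)}_{\min}}. \tag{11}$$

**Remark 1.** Combined with Remark 2 of Section III, (11) implies [4, Th. 4] and the noisy part of [7, Th. 1].

**Remark 2.** The first inequality in (11) is attained for all $\alpha>0$ and $\epsilon,\delta\ge0$. In (9), take $\beta=(\alpha+\Delta)/(2t)$ and $\mathbf x=\mathbf{As}_0+(0,\epsilon)^T$. By (10), the hypotheses hold and the squared error is $\alpha^2+(\alpha+\Delta)^2/(2t^2)$.

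### B. Proof

*Proof of Theorem 4:* Take $T$, $\mathbf u$ and $\mathbf v$ as in the proof of Theorem 3. Now $\|\mathbf A_T\mathbf u+\mathbf A_{T^c}\mathbf v\|_2\le\Delta$, so (7) becomes
$$\sigma_{\min}(\mathbf A_T)\|\mathbf u\|_2\le\sigma_{\max}(\mathbf A_{T^c})\|\mathbf v\|_2+\Delta.$$
Since $\|\mathbf v\|_2\le\tau$,
$$\|\hat{\mathbf s}-\mathbf s_0\|_2^2\le\tau^2+\left(\frac{\sigma_{\max}(\mathbf A_{T^c})\,\tau+\Delta}{\sigma_{\min}(\mathbf A_T)}\right)^2. \tag{12}$$
This gives the first inequality in (11). The second is the triangle inequality for the plane vectors $(\tau,\eta_\ell\tau)$ and $(0,\Delta/\sigma^{(\ell)}_{\min})$. ∎

**Remark 3.** Inequality (12) also yields [4, Th. 5], once a misprint in the arXiv version is corrected. The mixed term there has $\sigma_{\min}$ in its denominator, whereas expanding the square gives $\sigma_{\min}^2$. The correction is necessary. In Remark 2 with $t=\frac14$ and $\alpha=\Delta=1$, the squared error is $33$, while the printed expression equals $17+4\sqrt2$.

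## V. Random dictionaries

### A. A result from random matrix theory

This section uses one outside result, due to Davidson and Szarek [9, Th. II.13]. If $\mathbf G$ is an $n\times p$ matrix with independent $N(0,1)$ entries, $p\le n$ and $z>0$, then
$$\mathbb P\{\sigma_{\max}(\mathbf G)>\sqrt n+\sqrt p+z\}\le e^{-z^2/2},\qquad
\mathbb P\{\sigma_{\min}(\mathbf G)<\sqrt n-\sqrt p-z\}\le e^{-z^2/2}. \tag{13}$$
By transposition, the first inequality also holds for $p>n$.

### B. The probabilistic bound

**Theorem 5.** *Let the $n\times m$ matrix $\mathbf A$, $m>n$, have independent and identically distributed centered Gaussian entries. Fix an integer $1\le\ell\le n-1$, and numbers $r_1>0$ and $0<r_2<1-\sqrt{\ell/n}$. Put*
$$R\triangleq\frac{1+\sqrt{(m-\ell)/n}+r_1}{1-\sqrt{\ell/n}-r_2}.$$
*Outside an event of probability less than*
$$\binom m\ell\left(e^{-nr_1^2/2}+e^{-nr_2^2/2}\right), \tag{14}$$
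*every pair with $\mathbf A\hat{\mathbf s}=\mathbf{As}_0$ and $\|\mathbf s_0\|_0\le\ell/2$ satisfies*
$$\|\hat{\mathbf s}-\mathbf s_0\|_2\le\sqrt{(m-\ell)(1+R^2)}\;\alpha_{\hat{\mathbf s},\ell}.$$

**Remark 1.** This is [4, Th. 6] with $\sum_{j=1}^{\ell}\binom mj$ replaced by its last term. Only one block size occurs, so no monotonicity lemma is needed.

**Remark 2.** Let $r=\min(r_1,r_2)$. Since $\binom m\ell\le(em/\ell)^\ell$, the quantity (14) is at most
$$2\exp\left\{-n\left[\frac{r^2}2-\frac\ell n\Big(1+\ln\frac m\ell\Big)\right]\right\}.$$
It decays exponentially in $n$ when $\ell/n\to u$, $m/\ell\to v$ and $u(1+\ln v)<r^2/2$. Taking $\ell=2\|\mathbf s_0\|_0$ and $r_2<1-\sqrt u$ gives [4, Th. 7].

### C. Proof

*Proof of Theorem 5:* Scaling $\mathbf A$ does not change $\eta_\ell$, so we may assume that the entries have variance one. Almost surely $q=n$. For each $T$ with $|T|=\ell$, apply the first inequality of (13) to $\mathbf A_{T^c}$ with $z=r_1\sqrt n$, and the second to $\mathbf A_T$ with $z=r_2\sqrt n$.

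The union of these exceptional events has probability at most (14). The inequality is strict, because the two events belonging to one $T$ are independent and have positive probability. Outside the union we have $\eta_\ell\le R$, and Theorem 3 applies. ∎

## VI. Conclusion

The tight bound of [4] follows from one partition of the coordinates, whose first block has size $\ell$ and covers both the support of $\mathbf s_0$ and the large entries of $\hat{\mathbf s}$. On the second block the error is simply a part of $\hat{\mathbf s}$, and the linear system controls the first block in terms of the second. The case distinction, the maximum over block sizes, the normalization hypothesis and the lemmas that served them can all be dropped. The loose bounds of [4] and [7], the noisy bounds and the Gaussian bounds come from the same argument.
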